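# Manifold Identification without Nondegeneracy or Error Bounds, and Its Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a method for partly smooth regularized problems that identifies the active manifold in finite time for every loss with a Lipschitz gradient. It needs no nondegeneracy, convexity, error bound, Kurdyka–Łojasiewicz property, isolated solution, or exact quasi-Newton solve. The method leaves a manifold only after certifying that no nearby point of it can compete with a proximal gradient step. For convex losses, the accelerated rate is retained. For $\ell_1$- and group-LASSO-regularized logistic regression, the Newton stage converges quadratically on every data set. For nonconvex losses, we determine the price of identification. An $\epsilon$-critical point on a manifold of dimension $s\ge2$ is reached in $O(\epsilon^{-s})$ rounds, and no randomized method that queries derivatives can guarantee a bound of smaller order, even when the critical point is unique.

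## 1. Introduction

In distributed training, the cost of a round of communication grows with the number of variables being updated. Sparsity-inducing regularizers place the solution on a low-dimensional manifold, so a method that finds this manifold can work with short messages afterwards. We study when this is possible for

$$
\min_{w\in\mathbb R^d}\ F(w):=f(w)+\Psi(w),\qquad f=\sum_{k=1}^K f_k, \tag{1}
$$

where machine $k$ holds $f_k$. The gradient of $f$ is $L$-Lipschitz, and $f$ may be nonconvex. The regularizer $\Psi$ is convex, proper, closed, and known to all machines. The solution set $\Omega$ is nonempty, and $F^*$ is the optimal value.

We take $\Psi$ to be partly smooth (Lewis, 2002) at each $w\in\operatorname{dom}\Psi$ relative to a manifold $\mathcal M_w$. This means that $\Psi|_{\mathcal M_w}$ is $\mathcal C^2$ near $w$, the affine hull of $\partial\Psi(w)$ is a translate of the normal space, and $\partial\Psi$ is continuous at $w$ along $\mathcal M_w$. We assume that there are affine subspaces $\mathcal H_1,\dots,\mathcal H_m$ such that each $\mathcal M_w$ is an intersection of some of them. For the $\ell_1$ norm, $\mathcal H_i=\{w:w_i=0\}$. Group norms, total variation, and polyhedral functions are also covered.

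The main theorem of Li, Chiang & Lee (2020, Theorem 3.7) shows that their method MADPQN identifies $\mathcal M^*:=\mathcal M_{w^*}$ along a subsequence converging to $w^*$, provided that

$$
-\nabla f(w^*)\in\operatorname{relint}\partial\Psi(w^*). \tag{2}
$$

Its claim about inner iterates also requires exact subproblem solutions. Lee (2023) removed the exactness requirement for common solvers but kept (2). To our knowledge, results that avoid (2) either identify a larger set or assume a regularity condition that controls the distance to $w^*$. The closest one, by Xia, Tao & Yin (2026), assumes a Kurdyka–Łojasiewicz (KL) inequality of power type.

**Contributions.** We keep the two-layer structure of MADPQN, change its rules for entering and leaving manifolds, and call the result CMI (Certified Manifold Identification).

- CMI identifies the manifold of every cluster point, with no condition in place of (2). Bounded iterates eventually stay on a single manifold, which is then shared by all cluster points (Theorem 3.3).
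- For convex $f$, accuracy $\epsilon$ is reached on the manifold in $O(\epsilon^{-1/2})$ rounds, of which $O(\log(1/\epsilon))$ involve full gradients. The identification time has an explicit bound (Theorem 3.6).
- For a class containing both logistic models of Li et al. (2020), convergence is quadratic with no assumption on the data (Theorem 3.7). Their superlinear result uses (2) and a positive definite restricted Hessian.
- For nonconvex $f$, the optimal order of the number of queries is $\epsilon^{-s}$ (Theorem 3.8). Hence, for $d\ge4$, no method with the usual $O(\epsilon^{-2})$ guarantee can identify on all instances (Corollary 3.9).

**Organization.** Section 2 describes the algorithm and Section 3 states its guarantees. Section 4 discusses earlier work, and Section 5 concludes. The search routine and all proofs are in the appendices.

## 2. A Certified Manifold Identification Algorithm

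Balls $B(c,\rho)$ are closed, and $\|\cdot\|$ is the Euclidean norm. A *flat* is an intersection of some of the $\mathcal H_i$, with $\mathbb R^d$ included. The smallest flat containing $w$ is

$$
\mathcal A_w:=\bigcap\{\mathcal H_i: w\in\mathcal H_i\}\subseteq\mathcal M_w .
$$

For the $\ell_1$ and group norms, $\mathcal A_w=\mathcal M_w$.

### 2.1. What Is Communicated?

For a flat $\mathcal A$ that meets $\operatorname{dom}\Psi$ and a point $y\in\mathcal A$, let

$$
T_{\mathcal A}(y):=\arg\min_{w\in\mathcal A}\ \nabla f(y)^\top(w-y)+\tfrac L2\|w-y\|^2+\Psi(w).
$$

Write $T:=T_{\mathbb R^d}$ and $r(w):=L\|w-T(w)\|$. The residual $r$ is continuous and vanishes exactly at critical points.

A *round* aggregates values or derivatives of the $f_k$ at one point. A function value costs one number per machine. Computing $T_{\mathcal A}$ costs $\dim\mathcal A$ numbers, since only the component of the gradient along $\mathcal A$ matters. A round that aggregates the full gradient is called *dense*.

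### 2.2. Searching a Flat

The routine $\mathrm{Search}(\mathcal A,c,\lambda,\nu)$, where $\nu>0$, either returns a point $z\in\mathcal A$ with $F(z)\le\lambda+\nu$ or fails. It may fail only if

$$
F(w)>\lambda\quad\text{for all }w\in\mathcal A\cap B(c,2\rho). \tag{3}
$$

Here $\rho>0$ is a fixed parameter that can be chosen freely. Appendix A implements Search by an accelerated method when $f$ is convex and by a lattice search otherwise. Both versions use only $T_{\mathcal A}$ and function values.

### 2.3. Leaving and Entering Manifolds

A proximal gradient step sets a target decrease $\delta_j$. If this step would leave the current flat, we take it only when a search inside the flat fails. We then give back at most $\delta_j/4$ of the decrease in order to move to smaller flats.

Failed attempts to move to a smaller flat are recorded in a list $\mathcal L$. A flat $\mathcal B$ is *cleared at $z$* if $\mathcal L$ contains a triple $(\mathcal B,c,\lambda)$ with $\|z-c\|\le\rho$ and $\lambda\ge F(z)$.

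---

**Algorithm 1: CMI**

Given $L$, $\rho>0$, and $w^0\in\operatorname{dom}\Psi$, set $\mathcal L\leftarrow\emptyset$. For $j=0,1,2,\dots$:

1. Set $\mathcal A_j:=\mathcal A_{w^j}$, $p^j:=T(w^j)$, and $\delta_j:=F(w^j)-F(p^j)$. Stop if $\delta_j=0$.
2. Start from $p^j$ if $p^j\in\mathcal A_j$, and from $w^j$ otherwise. Run any finite inner loop within $\mathcal A_j$ whose output $z$ is no worse than its starting point.
3. If $F(z)>F(w^j)-\delta_j/2$, call $\mathrm{Search}(\mathcal A_j,w^j,F(w^j)-3\delta_j/4,\delta_j/4)$. Replace $z$ by the returned point, or by $p^j$ if the call fails.
4. While there is an $i$ with $z\notin\mathcal H_i$ such that $\mathcal B:=\mathcal A_z\cap\mathcal H_i$ is not cleared at $z$, call $\mathrm{Search}(\mathcal B,z,F(z),\delta_j/(4d))$. On success, replace $z$ by the returned point. On failure, add $(\mathcal B,z,F(z))$ to $\mathcal L$.
5. Set $w^{j+1}:=z$.

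---

Step 2 can use the quasi-Newton and Newton steps of MADPQN, solved to any accuracy.

## 3. Analysis

If Algorithm 1 stops, its last iterate is an exact critical point and there is nothing left to identify. We therefore consider infinite runs. Let $\Delta_j:=F(w^j)-F^*$ and $\mathrm{Lev}:=\{w:F(w)\le F(w^0)\}$.

### 3.1. Convergence

**Lemma 3.1.** *Each outer iteration calls Search at most $1+m(d+1)$ times, and $F(w^{j+1})\le F(w^j)-\delta_j/4$. For every $j\ge1$ and every $i$ with $w^j\notin\mathcal H_i$,*

$$
F(w)>F(w^j)\quad\text{for all }w\in\mathcal A_j\cap\mathcal H_i\cap B(w^j,\rho). \tag{4}
$$

The outer loop has rates of the same order as those of Li et al. (2020, Theorem 3.4).

**Theorem 3.2.** *We have $\sum_j r(w^j)^2\le8L\Delta_0$, and every cluster point is critical. If $f$ is convex, the following also hold.*

*(a) If $\operatorname{dist}(\cdot,\Omega)\le R$ on $\mathrm{Lev}$, then $\Delta_j\le8D/(j+8)$, where $D:=\max\{\Delta_0,LR^2\}$.*

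*(b) If $F-F^*\ge\mu\operatorname{dist}(\cdot,\Omega)^2$ on $\mathrm{Lev}$ for some $\mu>0$, then $\Delta_{j+1}\le(1-\min\{1,\mu/L\}/8)\Delta_j$.*

### 3.2. Unconditional Finite-time Identification

Define $\beta(w):=\min\{\operatorname{dist}(w,\mathcal H_i):w\notin\mathcal H_i\}\in(0,\infty]$. For the $\ell_1$ norm, this is the smallest magnitude of a nonzero entry. The next theorem is our main result.

**Theorem 3.3.** *Apply Algorithm 1 to any instance of (1), with any $\rho>0$.*

*(a) Let $w^*$ be any cluster point of $\{w^j\}$. If $j\ge1$ and $\|w^j-w^*\|<\min\{\rho,\beta(w^*)\}$, then $\mathcal A_j=\mathcal A_{w^*}$. In particular, $w^j$ and all inner iterates of Step 2 at iteration $j$ lie in $\mathcal M_{w^*}$.*

*(b) If $\{w^j\}$ is bounded, there are a flat $\mathcal A^*$ and an index $J$ such that $\mathcal A_j=\mathcal A^*=\mathcal A_{w^*}$ for all $j\ge J$ and all cluster points $w^*$. For $j\ge J$, Step 3 never fails and Step 4 makes no call. Thus all work outside Step 1 takes place in $\mathcal A^*$.*

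The radius in (a) does not depend on the position of $-\nabla f(w^*)$ in $\partial\Psi(w^*)$. For bounded iterates we write $s:=\dim\mathcal A^*\le\dim\mathcal M^*$. On well-behaved instances, the searches eventually stop altogether.

**Proposition 3.4.** *Suppose that $w^j\to w^*$. Search is called only finitely often in each of the following cases.*

*(i) Condition (2) holds and $\mathcal A_{w^*}=\mathcal M_{w^*}$.*

*(ii) The point $w^*$ is a local minimizer, and for large $j$ the output of Step 2 satisfies $F(z)-F(w^*)\le(F(w^j)-F(w^*))/2$.*

**Remark 3.5.** Theorem 3.3 holds with the same proof for arbitrary closed sets $\mathcal H_i$. Replace $d$ by $m$ in Step 4, since each success enlarges $\{i:z\in\mathcal H_i\}$. In Search, use a lattice of $\mathbb R^d$ and let $T_{\mathcal A}$ select any minimizer. Inequality (7) below remains valid, since it needs neither convexity of $\mathcal A$ nor $y\in\mathcal A$. Taking $\mathcal H_i=\{W:\operatorname{rank}W<i\}$ gives unconditional rank identification for the nuclear norm. The cost bounds below are for affine $\mathcal H_i$.

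### 3.3. Communication Cost for Convex Losses

In this subsection, $f$ is convex, $\mathrm{Lev}$ has finite diameter $R$, and Search uses the accelerated scheme (9). Let $\gamma$ be the minimum of $\Delta_0$ and of the numbers $\inf_{\mathcal A}F-F^*$ over all flats $\mathcal A$ that miss $\Omega$. Since $\mathrm{Lev}$ is compact and there are finitely many flats, $\gamma>0$.

**Theorem 3.6.** *(a) Let Step 2 run $n_j$ steps of (9) and return the best point seen, where $n_j$ is the number of rounds spent since the flat last changed. As $\epsilon\to0$, an iterate in $\mathcal A^*$ with $\Delta_j\le\epsilon$ is reached in $O(\epsilon^{-1/2})$ rounds and $O(\log(1/\epsilon))$ outer iterations. Each machine sends $O(s\epsilon^{-1/2}+d\log(1/\epsilon))$ numbers.*

*(b) Let $\rho\ge R$, with any inner loop. Then $\mathcal A_j=\mathcal A^*$ from the first index with $\Delta_j<\gamma$ onward. This index is at most $8D/\gamma$. The number of rounds spent before it outside Step 2 is*

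$$
O\!\left(md\,\frac D\gamma\Big(1+\frac{\rho\sqrt{LdD}}{\gamma}\Big)\right).
$$

*Moreover, no flat properly contained in $\mathcal A^*$ contains a solution.*

The last property makes the restricted Hessian nonsingular for the usual learning models, even when their solutions are not unique.

**Theorem 3.7.** *Let $\Psi(w)=\sum_i\|A_iw\|$, $\mathcal H_i=\ker A_i$, and $\rho\ge R$. Suppose that $f$ is $\mathcal C^3$ and that*

$$
\nabla^2f(w)v=0\quad\Longrightarrow\quad f\text{ is affine on }w+\mathbb Rv. \tag{5}
$$

*Let Step 2 take $j+1$ Newton steps on $F|_{\mathcal A_j}$, skipping any step that is undefined or increases $F$.*

*Then $w^j$ converges to some $w^*\in\Omega$ at which $\nabla^2(F|_{\mathcal M^*})$ is positive definite. Eventually Search is no longer called, and every Newton step reduces $F-F^*$ quadratically. To reach accuracy $\epsilon$, each machine sends at most $C+O(s^2\log\log(1/\epsilon))$ numbers, where only $C$ depends on the instance.*

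Condition (5) holds for least squares and logistic regression, where $\nabla^2f(w)v=0$ forces $v$ to be orthogonal to all data points. It also holds for multinomial logistic regression. There the Hessian of each loss term with respect to the scores has kernel $\mathbb R\mathbf 1$, and the term is constant in that direction. With the $\ell_1$ or group-LASSO norm, $\rho=2F(w^0)$ is a valid choice for these nonnegative losses.

### 3.4. The Price of Identification for Nonconvex Losses

A *query method* chooses points $q^1,q^2,\dots$, each a measurable function of a random seed and the earlier answers. The answer at $q^t$ consists of $f(q^t)$ and all derivatives of $f$ that exist there. Iterates count as queries. CMI is a query method with one query per round. Define

$$
\tau(\epsilon):=\inf\{t: q^t\in\mathcal M^*,\ r(q^t)\le\epsilon\}.
$$

**Theorem 3.8.** *(a) Suppose that the iterates of CMI are bounded and that Step 2 uses a bounded number of rounds. With the lattice search, $\tau(\epsilon)=O(\epsilon^{-\max\{s,2\}})$ for the manifold of every cluster point.*

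*(b) Let $d>s\ge2$, and let $\omega:(0,1]\to[0,\infty)$ satisfy $\omega(\epsilon)=o(\epsilon^{-s})$ as $\epsilon\to0$. There is a sequence $\epsilon_n\to0$ with the following property. For every query method, there is a function $f$, bounded below and with $1$-Lipschitz gradient, such that:*

- *$F=f+\|\cdot\|_1$ has exactly one critical point, and its manifold is $\mathcal M^*=\mathbb R^s\times\{0\}^{d-s}$;*
- *almost surely, $\tau(\epsilon_n)>\omega(\epsilon_n)$ for all large $n$.*

The manifold in (b) is fixed in advance, so the bound holds even for a method that is told $\mathcal M^*$. Points of small residual are easy to find off this manifold and hard to find on it.

**Corollary 3.9.** *Let $d\ge3$, $\Psi=\|\cdot\|_1$, and $a<d-1$. Suppose that on every instance a query method almost surely produces an iterate with $r\le\epsilon$ within $O(\epsilon^{-a})$ queries, where the constant may depend on the instance. Then there is an instance with a unique critical point on which, almost surely, infinitely many iterates lie outside $\mathcal M^*$.*

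## 4. Related Work

**Manifold Identification.** Identification under (2) rests on the theory of Hare & Lewis (2004) and Lewis & Zhang (2013). Li et al. (2020) applied it to distributed optimization, and we take from them the pairing of a dense proximal step with a restricted inner loop. Lee (2023) treated inexact subproblem solutions. Without (2), Fadili et al. (2018), Qin & Liang (2025), and Díaz et al. (2026) show that standard methods identify an enlarged set.

**Exact Identification at Degenerate Points.** Facchinei et al. (1998) and Oberlin & Wright (2006) recover active constraints with a threshold that dominates the distance to the solution. Bareilles et al. (2023) use a proximal step size in a similar way. Xia et al. (2026) recover the limiting support under a KL inequality whose exponent need not be known, and they allow nonconvex regularizers, which we do not. These approaches need control of the distance to the limit. Our certificate (4) compares function values only.

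**Active Set Approaches.** Leaving a face only when a later return can be ruled out is an idea of Friedlander & Martínez (1994) for box-constrained convex quadratic problems. Step 3 follows this idea. Hager & Zhang (2006) show that their method eventually reduces to unconstrained optimization at a degenerate point under the strong second-order sufficient condition. Step 4 resembles the exploration of lower strata by Olikier et al. (2023), whose aim is stationarity of limit points.

The existence of a solution with a nonsingular restricted Hessian is known for the LASSO (see Tibshirani, 2013, Lemma 14) and the group LASSO (Vaiter et al., 2012). Theorem 3.7 uses their support-reduction argument and shows that CMI always converges to such a solution.

**Lower Bounds.** Covering a region by a grid and hiding a small ball in it are classical tools of global optimization (Nemirovsky & Yudin, 1983). Hidden paths were used for local search by Aldous (1983), and for stationary points by Vavasis (1993) and Bubeck & Mikulincer (2020). Our argument that each query reveals one link of a chain follows Carmon et al. (2020). We combine these tools at infinitely many scales, so that a single function is hard along a sequence of accuracies tending to zero.

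## 5. Conclusions

Nondegeneracy can be removed from finite-time manifold identification without assuming anything in its place. For convex losses, this is compatible with accelerated rates, and it yields quadratic convergence for standard sparse models on all data. For nonconvex losses, the worst-case cost has order $\epsilon^{-s}$, and this cannot be improved by any query method.

The guarantees concern CMI rather than the unmodified MADPQN, and CMI uses a bound on $L$. We have not evaluated it numerically. Open questions include the exact price of identification on curved manifolds, and whether the lower bound extends to protocols with arbitrary messages.

## A. Implementation of the Search Routine

Let $y,w\in\mathcal A$ and $y^+=T_{\mathcal A}(y)$. The descent lemma and the strong convexity of the subproblem give

$$
F(y^+)\le f(y)+\nabla f(y)^\top(w-y)+\Psi(w)+\tfrac L2\|w-y\|^2-\tfrac L2\|w-y^+\|^2 .
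$$

We use three standard consequences:

$$
F(T(y))\le F(y)-r(y)^2/(2L), \tag{6}
$$

$$
F(y^+)\le F(w)+L\|w-y\|^2, \tag{7}
$$

$$
F(y^+)\le F(w)+\tfrac L2\big(\|w-y\|^2-\|w-y^+\|^2\big)\quad\text{if } f \text{ is convex}. \tag{8}
$$

If $\mathcal A$ misses $\operatorname{dom}\Psi$ or $B(c,2\rho)$, Search fails at once. Otherwise it generates a finite list of candidates and returns the first with value at most $\lambda+\nu$, failing if there is none. To establish (3), it suffices that every $w\in\mathcal A\cap B(c,2\rho)$ has a candidate of value at most $F(w)+\nu$.

### A.1. Convex Losses

We use the accelerated method of Beck & Teboulle (2009). Let $x_0=v_0$ be the projection of $c$ onto $\mathcal A$, let $\theta_i=2/(i+2)$, and set

$$
y_i=(1-\theta_i)x_i+\theta_iv_i,\qquad x_{i+1}=T_{\mathcal A}(y_i),\qquad v_{i+1}=x_i+\frac{x_{i+1}-x_i}{\theta_i}. \tag{9}
$$

Each step takes two rounds, one for the gradient and one for $F(x_{i+1})$. We need the usual estimate for an arbitrary comparison point $w\in\mathcal A\cap\operatorname{dom}\Psi$:

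$$
\min_{1\le i\le k}F(x_i)\le F(w)+\frac{2L\|w-c\|^2}{(k+1)^2}. \tag{10}
$$

To prove it, we may assume that $e_i:=F(x_i)-F(w)>0$ for $1\le i\le k$. Apply (8) at $y_i$ with comparison point $(1-\theta_i)x_i+\theta_iw$. By convexity,

$$
\frac{e_{i+1}}{\theta_i^2}\le\frac{1-\theta_i}{\theta_i^2}e_i+\frac L2\big(\|w-v_i\|^2-\|w-v_{i+1}\|^2\big),
$$

where the first term on the right is absent for $i=0$. Since $(1-\theta_i)/\theta_i^2\le1/\theta_{i-1}^2$ and $\|w-v_0\|\le\|w-c\|$, summation gives (10).

The candidates are $x_1,\dots,x_k$ with $k=\lceil\rho\sqrt{8L/\nu}\rceil$. By (10), they have the required property.

### A.2. Nonconvex Losses

Let $k=\dim\mathcal A$, and fix once an isometry that identifies $\mathcal A$ with $\mathbb R^k$. Let $h$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $Lkh^2/4\le\nu$. The candidates are the points $T_{\mathcal A}(y)$ with

$$
y\in h\mathbb Z^k,\qquad\|y-c\|\le2\rho+\sqrt k\,h/2 .
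$$

Every $w\in\mathcal A\cap B(c,2\rho)$ is within $\sqrt k\,h/2$ of such a $y$, so (7) gives the required property. We store $T_{\mathcal A}(y)$ and its value. Each pair $(\mathcal A,y)$ therefore costs at most two rounds over the entire run.

## B. Proofs

### B.1. Proof of Lemma 3.1

After Step 3, $F(z)\le F(w^j)-\delta_j/2$ in every case.

Each success in Step 4 lowers $\dim\mathcal A_z$, so there are at most $d$ successes. Together they raise $F(z)$ by at most $\delta_j/4$. A failure clears its flat at the current $z$, so at most $m$ calls are made for each value of $z$. This proves the first two claims.

When Step 4 ends with $z=w^j$, each flat $\mathcal A_j\cap\mathcal H_i$ with $w^j\notin\mathcal H_i$ is cleared by a triple with center $c$ and level $\lambda\ge F(w^j)$. Since $B(w^j,\rho)\subseteq B(c,2\rho)$, (4) follows from (3). ∎

### B.2. Proof of Theorem 3.2

By Lemma 3.1, $\sum_j\delta_j\le4\Delta_0$. By (6), $r(w^j)^2\le2L\delta_j$. This proves the bound on the sum, and continuity of $r$ shows that cluster points are critical.

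Let $f$ be convex, and let $\bar w$ be the solution nearest to $w^j$. Applying (8) with $w=w^j+a(\bar w-w^j)$ gives

$$
\delta_j\ge a\Delta_j-\tfrac L2a^2\|\bar w-w^j\|^2\qquad(0\le a\le1).
$$

For (a), choose $a=\Delta_j/D$ to obtain

$$
\delta_j\ge\Delta_j^2/(2D). \tag{11}
$$

Then $\Delta_{j+1}\le\Delta_j-\Delta_j^2/(8D)$, so $1/\Delta_{j+1}\ge1/\Delta_j+1/(8D)$. The claim follows because $\Delta_0\le D$.

For (b), choose $a=\min\{1,\mu/L\}$. This gives $\delta_j\ge a\Delta_j/2$, and Lemma 3.1 finishes the proof. ∎

### B.3. Proof of Theorem 3.3

The values $F(w^j)$ decrease and $F$ is lower semicontinuous. Hence every cluster point satisfies

$$
F(w^*)\le F(w^j)\quad\text{for all }j. \tag{12}
$$

**Part (a).** Since $\|w^j-w^*\|<\beta(w^*)$, every $\mathcal H_i$ that contains $w^j$ also contains $w^*$. Thus $w^*\in\mathcal A_j$.

Suppose that some $\mathcal H_i$ contains $w^*$ but not $w^j$. Then $w^*\in\mathcal A_j\cap\mathcal H_i\cap B(w^j,\rho)$, and (4) contradicts (12). The two points therefore lie in the same subspaces $\mathcal H_i$, and $\mathcal A_j=\mathcal A_{w^*}$.

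**Part (b).** The open balls of radius $\min\{\rho,\beta(w^*)\}$ around the cluster points $w^*$ contain all but finitely many iterates. Otherwise, boundedness would produce a cluster point outside their union. By (a), for each large $j$ there is thus a cluster point $w^*\in\mathcal A_j\cap B(w^j,\rho)$.

Suppose that the search in Step 3 fails at such a $j$. Then Step 4 starts from $p^j$, and (12) gives

$$
F(w^*)\le F(w^{j+1})\le F(p^j)+\delta_j/4=F(w^j)-3\delta_j/4 .
$$

This contradicts (3). So for large $j$, Step 4 starts in $\mathcal A_j$, and $\mathcal A_{j+1}\subseteq\mathcal A_j$. A decreasing sequence of flats is eventually equal to some $\mathcal A^*$. By (a), $\mathcal A_{w^*}=\mathcal A^*$ for every cluster point.

From then on, no call in Step 4 succeeds, since a success would give $\mathcal A_{j+1}\subsetneq\mathcal A^*$. Each call therefore has center $w^{j+1}$ and records the level $F(w^{j+1})$. As the values decrease, the record clears that flat at all later iterates within distance $\rho$ of its center. The centers of the calls for any one flat are thus more than $\rho$ apart. They lie in a bounded set, so there are finitely many calls. ∎

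### B.4. Proof of Proposition 3.4

By Theorem 3.3(b), only Step 3 needs attention. Since $r(w^j)\to0$, we have $p^j\to w^*$.

In case (i), we use the following result (Lee, 2023, Lemma 2 of the arXiv version). Let $f$ be $\mathcal C^1$, let $\Psi$ be convex, proper, closed, and partly smooth at $w^*$ relative to $\mathcal M^*$, and let (2) hold. Then any sequence $x^j\to w^*$ with $\operatorname{dist}(0,\partial F(x^j))\to0$ eventually lies in $\mathcal M^*$.

The optimality condition for $p^j$ gives $\operatorname{dist}(0,\partial F(p^j))\le2r(w^j)$. Hence $p^j\in\mathcal M^*=\mathcal A_j$ for large $j$. Step 2 then starts from $p^j$, so Step 3 makes no call.

In case (ii), $F(p^j)\ge F(w^*)$ for large $j$, so $\delta_j\le F(w^j)-F(w^*)$. Step 2 then achieves $F(z)\le F(w^j)-\delta_j/2$, and again no call is made. ∎

### B.5. Proof of Theorem 3.6

**Part (a).** Take $J$ from Theorem 3.3(b) and let $j\ge J$. The flat $\mathcal A^*$ contains a cluster point, which is a solution by convexity. Steps 3 and 4 no longer increase $F(z)$, so (10) gives

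$$
\Delta_{j+1}\le2LR^2/n_j^2 .
$$

Since $\delta_j\le\Delta_j$, the search in Step 3 accepts any candidate whose gap is at most $\Delta_j/2$. By (10), it uses $S_j\le2\lceil2R\sqrt{L/\Delta_j}\rceil$ rounds. Counting rounds gives $n_{j+1}=3n_j+S_j+2$.

For small $\epsilon$, the last index $j$ with $\Delta_j>\epsilon$ exceeds $J$. For this index, $n_{j-1}\le R\sqrt{2L/\epsilon}$, and both $S_{j-1}$ and $S_j$ are $O(\epsilon^{-1/2})$. Hence $n_{j+1}=O(\epsilon^{-1/2})$. Because $n_j$ at least triples at each iteration, $j=O(\log(1/\epsilon))$. After $J$, each outer iteration has one dense round, and every other round sends at most $s$ numbers.

**Part (b).** Let $J'\ge1$ be the first index with $\Delta_{J'}<\gamma$. Theorem 3.2(a) gives $J'\le8D/\gamma$.

Let $j\ge J'$. By the definition of $\gamma$, the flat $\mathcal A_j$ contains a solution. Also $\Omega\subseteq B(w^j,\rho)$. Any flat properly contained in $\mathcal A_j$ lies in some $\mathcal A_j\cap\mathcal H_i$ with $w^j\notin\mathcal H_i$, so by (4) it contains no solution.

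The search in Step 3 cannot fail, because $F^*\le F(p^j)\le F(w^j)-3\delta_j/4$. Thus $\mathcal A_{j+1}\subseteq\mathcal A_j$. Since $\mathcal A_{j+1}$ contains a solution, the two flats are equal.

For $j<J'$, (11) shows that every search has $\nu\ge\gamma^2/(8dD)$. It therefore takes at most $2\lceil8\rho\sqrt{LdD}/\gamma\rceil$ rounds. Lemma 3.1 bounds the number of searches per iteration, which gives the stated total. ∎

### B.6. Proof of Theorem 3.7

Let $w^*$ be a cluster point. It is a solution, $\mathcal A^*=\mathcal A_{w^*}=\mathcal M^*$ is a linear subspace, and $F|_{\mathcal A^*}$ is $\mathcal C^3$ near $w^*$. Put $I=\{i:A_iw^*\ne0\}$.

Suppose that a nonzero $v\in\mathcal A^*$ lies in the kernel of the restricted Hessian. All terms of $F$ are convex, so each has zero second derivative along $v$. Hence $\nabla^2f(w^*)v=0$, and $A_iv=a_iA_iw^*$ for some scalars $a_i$, $i\in I$.

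By (5), the function $t\mapsto F(w^*+tv)$ is affine on the interval

$$
\{t:1+ta_i\ge0\text{ for all }i\in I\}.
$$

It is minimized at the interior point $t=0$, so it equals $F^*$ on the whole interval. As $\Omega$ is bounded, the interval has a finite endpoint. That endpoint gives a solution in $\mathcal A^*\cap\mathcal H_i$ for some $i\in I$, contradicting Theorem 3.6(b).

The restricted Hessian is therefore positive definite. By convexity, $w^*$ is the only solution in $\mathcal A^*$, so $w^j\to w^*$. Moreover, all points of $\mathcal A^*$ with a small gap are close to $w^*$, and their gap is comparable to their squared distance from $w^*$. The local theory of Newton's method shows that eventually every step is accepted and maps a gap $\Delta$ to at most $C'\Delta^2$. Proposition 3.4(ii) shows that Search is no longer called.

Accuracy $\epsilon$ then takes $n=\log_2\log(1/\epsilon)+O(1)$ further Newton steps, each sending $O(s^2)$ numbers. These steps occupy $O(\sqrt n)$ outer iterations, whose dense rounds send $O(d\sqrt n)\le O(d^2+n)$ numbers. ∎

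### B.7. Proof of Theorem 3.8(a)

Take $J$ from Theorem 3.3(b). The rounds before $J$ do not depend on $\epsilon$. Consider the iterations $j\ge J$ that precede the first one with $r(w^j)\le\epsilon$. By Theorem 3.2, there are at most $8L\Delta_0/\epsilon^2$ of them, so Steps 1 and 2 use $O(\epsilon^{-2})$ rounds. Step 4 makes no call.

By (6), every search in Step 3 of these iterations has $\nu>\epsilon^2/(8L)$. Its lattice spacing is therefore at least $\min\{1,\epsilon/(L\sqrt{8s})\}$. The lattices are nested, and all points used lie in a fixed bounded subset of $\mathcal A^*$. So there are $O(\epsilon^{-s})$ distinct points, each costing at most two rounds. ∎

### B.8. Proof of Theorem 3.8(b)

It suffices to treat $d=s+1$. For larger $d$, let $f$ ignore the extra coordinates, which then vanish at every critical point. Write $w=(x,y)\in\mathbb R^s\times\mathbb R$.

We construct a random function with a valley along a surface $y=H(x,y)$. The surface approaches the hyperplane $y=0$ only above a nested sequence of small random balls. A gentle slope $g(x)$ removes all other critical points from the valley. This slope leads to each ball along a random path that is too long to follow within the query budget.

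Fix a $\mathcal C^\infty$ function $\chi:\mathbb R^{s+1}\to[0,1]$ that equals $1$ on $B(0,\frac12)$ and is supported in the open unit ball. Choose $\kappa\in(0,1]$ with $\kappa\sup\|\nabla\chi\|\le\frac12$. Set

$$
\bar C:=\tfrac94+2\kappa\sup\|\nabla^2\chi\|,\qquad\alpha:=1/(\bar C+1).
$$

**Step 1: two facts about segments.** Let $a,b\in\mathbb R^s$ and $\xi>0$. Let $\phi_{a,b}$ be the time-one flow of the vector field

$$
(t,x)\mapsto\chi\big((x-b-t(a-b))/\xi,\,0\big)\,(a-b).
$$

This is the usual way of moving a point by a diffeomorphism (Milnor, 1965). The map $\phi_{a,b}$ is a $\mathcal C^\infty$ diffeomorphism of $\mathbb R^s$. It sends $b$ to $a$, since $b+t(a-b)$ is a trajectory. It is the identity outside the *tube* $\{x:\operatorname{dist}(x,[a,b])\le\xi\}$. Its first two derivatives are bounded in terms of $\xi$ and an upper bound on $\|a-b\|$.

Next, let $\zeta,\zeta'$ be independent and uniform in the unit ball of $\mathbb R^s$. For every $x$ and every $\xi\in(0,1]$,

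$$
\Pr\big(\operatorname{dist}(x,[\zeta,\zeta'])\le\xi\big)\le2\cdot6^s\xi^{s-1}. \tag{13}
$$

Indeed, on this event $x$ is within $3\xi$ of one of the at most $2/\xi$ points $(1-l\xi)\zeta+l\xi\zeta'$, $l=0,\dots,\lfloor1/\xi\rfloor$. Conditionally on the endpoint of smaller weight, such a point is uniform in a ball of radius at least $\frac12$. So each point contributes probability at most $(6\xi)^s$.

**Step 2: nested balls and random paths.** Set $c_0=(2,\dots,2)\in\mathbb R^s$, $h_0=1$, $\Phi_0(x)=x-c_0$, and $C_0=1$. For $n\ge1$, define

$$
\sigma_n:=\min\{h_{n-1}/8,\ 2^{-n-1}/C_{n-1}\}.
$$

Choose $h_n\in(0,\sigma_n]$, and put $\epsilon_n:=\alpha\kappa h_n/3$ and $N_n:=\lfloor\omega(\epsilon_n)\rfloor+1$. Then choose $\xi_n\in(0,\sigma_n]$. We make these choices so that

$$
N_n(h_n/\sigma_n)^s\le2^{-n},\qquad 2\cdot6^sN_n^2(\xi_n/\sigma_n)^{s-1}\le2^{-n}. \tag{14}
$$

The first inequality holds for small $h_n$ because $\omega(\epsilon)=o(\epsilon^{-s})$. The second holds for small $\xi_n$ because $s\ge2$.

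Let $z_{n,0}=c_{n-1}$. Draw $z_{n,1},\dots,z_{n,N_n}$ independently and uniformly from $B(c_{n-1},\sigma_n)$, and set $c_n=z_{n,N_n}$. Let $\phi_{n,i}$ be the map of Step 1, of width $\xi_n$, that sends $z_{n,i}$ to $z_{n,i-1}$. Denote its tube by $U_{n,i}$. Define

$$
\Phi_n:=\Phi_{n-1}\circ\phi_{n,1}\circ\dots\circ\phi_{n,N_n}.
$$

Then $\Phi_n$ is a diffeomorphism with $\Phi_n(c_n)=0$. Let $C_n\ge1$ bound its first two derivatives for all outcomes of the draws. All the numbers $\sigma_n,h_n,\epsilon_n,N_n,\xi_n,C_n$ are deterministic.

Put $D_n=B(c_{n-1},2\sigma_n)$ and $E_n=B(c_n,h_n)$. Then

$$
U_{n,i}\subseteq D_n,\qquad E_n\subseteq D_n\subseteq B(c_{n-1},h_{n-1}/4)\subseteq E_{n-1}.
$$

These balls shrink to a single point $x^*$, whose coordinates are positive.

By the choice of $\sigma_n$, we have $\|\Phi_{n-1}\|\le2^{-n}$ on $D_n$. Every map $\phi_{k,i}$ with $k\ge n$ is the identity outside $D_n$, and so maps $D_n$ onto itself. Consequently, for all $k\ge n-1$,

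$$
\Phi_k=\Phi_{n-1}\ \text{ outside }D_n,\qquad\|\Phi_k\|\le2^{-n}\ \text{ on }D_n. \tag{15}
$$

**Step 3: the slope.** Fix $\vartheta\in\mathcal C^\infty(\mathbb R)$ with $\vartheta=0$ on $(-\infty,0]$, $\vartheta'>0$ on $(0,\infty)$, and $\vartheta'=1$ on $[1,\infty)$. For $n\ge1$, let

$$
g_n:=\vartheta(\|\Phi_{n-1}\|^2-4^{-n}).
$$

By (15), $g_n$ vanishes on $D_n$, and it is unchanged if $\Phi_{n-1}$ is replaced by any later $\Phi_k$.

Outside $B(c_0,2)$, the Hessian of $g_n$ is $2I$. Inside that ball, $\|\Phi_{n-1}\|\le2$, so the Hessian is bounded in terms of $C_{n-1}$. We can therefore choose deterministic weights $\eta_n\in(0,2^{-n}]$ with $\eta_n\sup\|\nabla^2g_n\|\le2^{-n}$ for all outcomes. Set

$$
g:=\sum_{n\ge1}\eta_ng_n,\qquad\Theta(t):=\sum_{n\ge1}\eta_n\vartheta(t-4^{-n}).
$$

Each $g_n$ is nonnegative and vanishes at $x^*$, so its gradient vanishes there too. Hence the first series converges locally in $\mathcal C^2$, and $\|\nabla^2g\|\le1$. The function $\Theta$ is deterministic and smooth, with $\Theta'>0$ on $(0,\infty)$. By (15),

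$$
g=\Theta(\|\Phi_{n-1}\|^2)\quad\text{outside }D_n. \tag{16}
$$

The only zero of the diffeomorphism $\Phi_{n-1}$ is $c_{n-1}\in D_n$. Thus (16) shows that $\nabla g(x)\ne0$ for all $x\ne x^*$. Taking $n=1$ also shows that $\partial_ig(x)<0$ whenever $x_i\le0$.

**Step 4: the valley.** Let $w^*=(x^*,0)$. For $n\ge0$, let $\hat E_n=B((c_n,0),h_n)\subset\mathbb R^{s+1}$ and $\chi_n(x,y)=\chi((x-c_n,y)/h_n)$. Define

$$
H:=\kappa\sum_{n\ge0}(h_n-h_{n+1})(1-\chi_n),\qquad u(x,y):=y-H(x,y).
$$

The series converges uniformly, so $H$ is continuous. Also $0\le H\le1$.

The function $\chi_n$ equals $1$ on a neighborhood of $\hat E_{n+1}$ and vanishes outside $\hat E_n$. Hence $H(w^*)=0$, and

$$
H=\kappa h_n+\kappa\sum_{k<n}(h_k-h_{k+1})(1-\chi_k)\ \ge\ \kappa h_n\quad\text{outside }\hat E_n. \tag{17}
$$

In particular, $H$ is smooth and positive away from $w^*$, and constant outside $\hat E_0$.

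Near a point of $\hat E_n\setminus\hat E_{n+1}$, only the $n$th term of the series varies. At such a point,

$$
\|\nabla H\|\le\tfrac12,\qquad\|\nabla^2H\|\le\kappa\sup\|\nabla^2\chi\|/h_n,\qquad|u|\le2h_n .
$$

Away from $w^*$ we therefore have $\partial_yu\ge\frac12$ and

$$
\|\nabla^2(u^2/2)\|=\|\nabla u\nabla u^\top-u\nabla^2H\|\le\bar C .
$$

Since $u$ is Lipschitz and $u(w^*)=0$, the function $u^2/2$ is also differentiable at $w^*$, and its gradient is continuous there. This gradient is thus $\bar C$-Lipschitz everywhere.

The hard instance is

$$
f(x,y):=G(x,y)-\sum_{i=1}^sx_i-y,\qquad G:=\alpha\big(u^2/2+g\big).
$$

Its gradient is $1$-Lipschitz. As $G$ grows quadratically, $f$ is bounded below and $F=f+\|\cdot\|_1$ has a minimizer.

**Step 5: the critical point is unique.** At a critical point $w$, each coordinate satisfies $\partial_iG\in1-\partial|w_i|$. So $\partial_iG\ge0$, with equality if $w_i>0$. Suppose that $(x,y)\ne w^*$ is critical.

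If $y\le0$, then $u<0$ and $\partial_yG=\alpha u\,\partial_yu<0$, which is impossible. Hence $y>0$. This forces $u=0$, and so $\nabla_xG=\alpha\nabla g(x)$.

By Step 3, all coordinates of $x$ must be positive. Then $\nabla g(x)=0$, so $x=x^*$. But $u(x^*,\cdot)$ is strictly increasing and vanishes at $0$, which contradicts $y>0$ and $u=0$.

Thus $w^*$ is the only critical point, and its manifold is $\mathcal M^*=\mathbb R^s\times\{0\}$.

**Step 6: residuals on the manifold.** Let $x\notin E_n$. At $(x,0)$ we have $-\partial_yf=1+\alpha H\,\partial_yu$. By soft thresholding, the last coordinate of $T(x,0)$ is $\alpha H\,\partial_yu$. So (17) gives

$$
r(x,0)\ge\alpha\kappa h_n/2>\epsilon_n\qquad(x\notin E_n). \tag{18}
$$

**Step 7: the ball $E_n$ stays hidden.** Fix a query method and an index $n$. Condition on the seed and on the draws of all levels below $n$.

For $1\le t\le N_n$, define $f^{(t)}$ by the formula for $f$ with two substitutions. Replace $H$ by the finite sum in (17), and replace $g$ by

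$$
\Theta\big(\|\Phi_{n-1}\circ\phi_{n,1}\circ\dots\circ\phi_{n,t}\|^2\big).
$$

Under our conditioning, $f^{(t)}$ depends only on $z_{n,1},\dots,z_{n,t}$.

Consider the closed set $Z_t:=E_n\cup\bigcup_{i>t}U_{n,i}$. If $x\notin Z_t$, then $f=f^{(t)}$ on a neighborhood of $(x,y)$, for every $y$. For $H$, this follows from (17). For $g$, it follows from (16) with $n+1$ in place of $n$, because $D_{n+1}\subseteq E_n$ and the maps $\phi_{n,i}$ with $i>t$ are the identity near $x$.

Now simulate the method, answering its $t$th query with $f^{(t)}$. The $x$-part $\tilde x^t$ of the $t$th simulated query depends only on $z_{n,1},\dots,z_{n,t-1}$. It is therefore independent of $c_n$ and of both endpoints of each tube $U_{n,i}$ with $i>t$. A volume comparison and (13) give

$$
\Pr(\tilde x^t\in Z_t)\le(h_n/\sigma_n)^s+2\cdot6^sN_n(\xi_n/\sigma_n)^{s-1}.
$$

By (14), with probability at least $1-2^{1-n}$ we have $\tilde x^t\notin Z_t$ for all $t\le N_n$. On this event, induction on $t$ shows that the first $N_n$ queries of the true run are the simulated ones. None of them has its $x$-part in $E_n$, so (18) gives $\tau(\epsilon_n)>N_n>\omega(\epsilon_n)$.

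The failure probabilities are summable. By the Borel–Cantelli lemma, with probability one over the draws and the seed, $\tau(\epsilon_n)>\omega(\epsilon_n)$ for all large $n$. By Fubini's theorem, some fixed outcome of the draws has this property for almost every seed. That outcome defines the required $f$. ∎

### B.9. Proof of Corollary 3.9

Apply Theorem 3.8(b) with $s=d-1$ and $\omega(\epsilon)=\epsilon^{-s}/\log(2/\epsilon)$. Suppose that a run on the resulting instance has only finitely many iterates outside $\mathcal M^*$. None of them is critical, so their residuals have a positive lower bound. For small $\epsilon$, every iterate with $r\le\epsilon$ then lies in $\mathcal M^*$. This gives $\tau(\epsilon)=O(\epsilon^{-a})=o(\omega(\epsilon))$, which by Theorem 3.8(b) happens with probability zero. ∎
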